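Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE WORST-CASE OPTIMALITY OF STEEPEST DESCENT FOR POTENTIAL EQUATIONS IN BANACH SPACES

**Abstract.** Let $F$ be a Gateaux-differentiable potential operator on a Banach space, with $m\|h\|^2\le (F'(x)h,h)\le M\|h\|^2$ and $\kappa=M/m>1$. If $F$ is Fréchet differentiable at its zero, then Vainberg's process, with a suitable linear operator and adaptive steps, converges with asymptotic ratio at most $(\kappa-1)/(\kappa+1)$. We prove that no method using values of $F$ and of its potential, even a randomized one, guarantees a smaller ratio in all separable Banach spaces. For large $\kappa$ and small $\eta$ we also construct normed spaces, of dimension polynomial in $\kappa/\eta$, in which relative accuracy $\eta$ requires order $\kappa\log(1/\eta)$ steps. Thus, in the worst case over norms, acceleration to $\sqrt\kappa$ is impossible, and classical steepest descent is optimal up to a constant factor.

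**1.** Kantorovich $^{(1)}$ studied steepest descent for linear equations in Hilbert space. Vainberg ($^{(2)}$, Theorem 1) proved its convergence for nonlinear potential equations in a Banach space, without giving a rate.

In Hilbert space the best rate is now known in terms of the condition number $\kappa$. Order $\sqrt\kappa$ steps per digit are necessary and sufficient $^{(3,4)}$, and the constant has been determined $^{(5,6)}$. Predetermined steps alone give order $\kappa^{0.786\ldots}$ $^{(7,8)}$.

For an arbitrary norm, steepest descent needs order $\kappa$ steps per digit (see $^{(9)}$). Accelerated methods use an auxiliary strongly convex function, whose size enters their estimates $^{(10,11)}$. The closest lower bounds concern other classes: smooth convex functions and composite problems in $\ell_p$ $^{(12,13)}$, and relatively smooth functions $^{(14)}$. When smoothness and strong convexity hold in one and the same norm, as in $^{(2)}$, the only lower bound known to me is the Hilbert one. This leaves a gap between $\sqrt\kappa$ and $\kappa$.

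This note closes the gap. Theorem 1 supplies Vainberg's process with a rate, for operators that are Fréchet differentiable at the solution; its proof uses classical tools. The main new results are Theorem 2, which shows that this rate cannot be improved over all spaces by any method using values of the operator and its potential, and Theorem 3, which gives the same order of complexity in polynomial dimension.

**2.** Let $E$ be a real Banach space, and let $(y,x)$ denote the pairing of $E^*$ and $E$. Let $F:E\to E^*$ be a Gateaux-differentiable operator with potential $f$. The process of $^{(2)}$ is

$$x_{n+1}=x_n-\varepsilon_nAF(x_n),\qquad n=0,1,\dots, \tag{1}$$

where $\varepsilon_n>0$ and $A:E^*\to E$ is a bounded linear operator with

$$(y,Ay)\ge\|y\|^2. \tag{2}$$

It is applied to the equation

$$F(x)=0 \tag{3}$$

under the condition

$$m\|h\|^2\le (F'(x)h,h)\le M(\|x\|)\|h\|^2, \tag{4}$$

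where $m>0$ and $M(t)$ is nondecreasing. The lower bound in $^{(2)}$ has the form $\|h\|\gamma(\|h\|)$; by homogeneity it implies ours with $m=\gamma(1)$.

Since $f$ is strongly convex, (3) has a unique solution $x_*$. The operators $F'(x)$ are symmetric. Indeed, the restriction of $f$ to a plane has a locally Lipschitz, Gateaux-differentiable gradient. This gradient is therefore Fréchet differentiable, and Young's theorem on mixed derivatives applies. Consequently $F$ is Lipschitz on bounded sets.

Fix a number $M\ge M(\|x_*\|)$ with $M>m$, and put

$$\kappa=\frac Mm,\qquad q(\kappa,D)=\frac{\sqrt{\kappa D}-1}{\sqrt{\kappa D}+1}.$$

**Theorem 1.** *Under condition (4) there is a symmetric operator $A$ satisfying (2) with $\|A\|\le\kappa$; it can be chosen to depend only on $E$ and $\kappa$. Suppose in addition that $F$ is Fréchet differentiable at $x_*$. Then for every symmetric $A$ satisfying (2), process (1) with the steps described below converges from every $x_0$, and*

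$$\limsup_{n\to\infty}\|x_n-x_*\|^{1/n}\le q(\kappa,\|A\|).$$

*In particular, the ratio $(\kappa-1)/(\kappa+1)$ can be guaranteed in every space.*

*Proof.* The form of $B=F'(0)$ gives an equivalent Hilbert norm on $E$, so $B$ is invertible. Moreover,

$$(y,B^{-1}y)=\sup_h\,[2(y,h)-(Bh,h)]\in[\|y\|^2/M,\ \|y\|^2/m].$$

Hence $A=MB^{-1}$ satisfies (2) and $\|A\|\le\kappa$. These two properties do not involve $F$, so one such $A$ can be fixed for the space.

Now let $A$ be any symmetric operator satisfying (2). Put $D=\|A\|$, $q=q(\kappa,D)$ and $|h|^2=(A^{-1}h,h)$. Then $\|h\|^2/D\le|h|^2\le\|h\|^2$. In this Hilbert norm $G=AF$ is the gradient of $f$, we have $|G(x)|\ge m|x-x_*|$, and $G'(x_*)$ is self-adjoint with spectrum in $[m,MD]$.

We use two kinds of steps. A *safe step* is the step of $^{(2)}$,

$$\varepsilon_n^{-1}=D^2\max\{1,\,M(\|x_n\|+D\|F(x_n)\|)\}.$$

By (4) it decreases $f$ by at least $\frac12\varepsilon_n\|F(x_n)\|^2\ge m\varepsilon_n(f(x_n)-f(x_*))$. On each sublevel set of $f$, safe steps therefore reduce $f-f(x_*)$ by a fixed factor.

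A *cycle of length $k$* consists of $k$ steps equal to the reciprocals of the zeros of the Chebyshev polynomial $p_k$ of $[m,MD]$, as in Young $^{(15)}$. With the normalization $p_k(0)=1$ we have $|p_k|\le2q^k$ on this interval. If the cycle takes $z$ to $w$, then linearization at $x_*$, as in Polyak $^{(16)}$, gives

$$G(w)=p_k(G'(x_*))G(z)+o(|G(z)|)\qquad(z\to x_*,\ k\text{ fixed}). \tag{5}$$

Choose $k_1$ with $3q^{k_1}\le\frac12$, and put $z_1=x_0$. Stage $j$ starts at $z_j$ with a cycle of length $k_j$. It *fails* if the cycle ends with $|G|>3q^{k_j}|G(z_j)|$. In that case safe steps are taken until $|G|\le3q^{k_j}|G(z_j)|$. The last point of the stage is $z_{j+1}$. To obtain $k_{j+1}$ from $k_j$, subtract 1 if the stage failed and $k_j>k_1$, and add 1 if $j$ is a cube.

The residual is at least halved in each stage, so $|z_j-x_*|=O(2^{-j})$. Also $k_j\le k_1+j^{1/3}$. By (5), for each $K$ all sufficiently late stages with $k_j\le K$ succeed. Hence $k_j\to\infty$, and only $O(j^{1/3})$ of the first $j$ stages fail.

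The operator $G$ is Lipschitz near $x_*$, and $k_j=o(j)$. So for large $j$ all points of stage $j$ lie within $C^{k_j}|z_j-x_*|=o(1)$ of $x_*$, and a failure costs $O(k_j)$ safe steps. The number of steps before stage $j$ is thus $n_j=\sum_{i<j}k_i+O(j^{2/3})$, and $j=o(n_j)$. Therefore

$$|G(z_j)|\le|G(z_1)|\prod_{i<j}3q^{k_i}=q^{\,n_j+o(n_j)}.$$

Stage $j$ has $o(n_j)$ steps, during which the error grows by a factor at most $e^{o(n_j)}$. This proves the estimate. ∎

**3.** From now on $M(t)\equiv M$. A *method* knows $E,A,m,M$ and starts at $x_0$, which by translation we take to be $0$. It selects $x_{n+1}\in E$ by an arbitrary rule from the values $f(x_k),F(x_k)$, $k\le n$. A *randomized method* uses measurable rules that may also depend on a random seed.

**Theorem 2.** *Let $\kappa>1$, $1\le D\le\kappa$ and $q=q(\kappa,D)$. There are Banach spaces $E_a$ and $E_b$, the second of them separable, each admitting a symmetric $A$ with (2) and $\|A\|\le D$, such that the following holds.*

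*a) For every deterministic method in $E_a$ there is an affine potential operator $F$, satisfying (4) with $m=1$ and $M=\kappa$, for which*

$$\|x_n-x_*\|\ge\tfrac12q^n\|x_0-x_*\|>0\qquad\text{for all }n.$$

*b) For every $\sigma\in(0,1)$ and every randomized method in $E_b$ there is a Gateaux-differentiable potential operator $F$, Fréchet differentiable at $x_*$ and satisfying (4) with $m=1-\sigma$ and $M=\kappa+\sigma$, for which, with probability at least $\frac12$,*

$$\|x_n-x_*\|\ge\tfrac14q^n\|x_0-x_*\|>0\qquad\text{for all }n.$$

We place the tridiagonal example of $^{(3,4)}$, with Euclidean condition number $\kappa D$, on an unknown branch of a tree. The main point is that a single norm reduces the condition number to $\kappa$ on all branches at once. Norms defined by suprema over paths in a tree go back to James $^{(17)}$.

Put

$$\mu=\frac1D,\qquad \alpha=\frac{\sqrt\kappa+\sqrt\mu}2,\qquad \beta=\frac{\sqrt\kappa-\sqrt\mu}2,$$

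so that $q=\beta/\alpha$ and $\kappa\mu\ge1$. Let $T$ be the tree of finite sequences of real numbers in case a), and of positive integers in case b). Let $|\cdot|$ be the norm of $\ell_2(T)$. For an infinite branch $\pi=(v_0,v_1,\dots)$ starting at the root, write $h[j]=h(v_j)$ and

$$Q_\pi(h)=\sum_{j\ge0}(\alpha h[j]-\beta h[j+1])^2+\sum_{v\notin\pi}h(v)^2.$$

**Lemma.** *For any two branches $\pi,\pi'$,*

$$\mu|h|^2\le Q_\pi(h)\le\kappa|h|^2,\qquad Q_\pi(h)\le\kappa\,Q_{\pi'}(h).$$

*Proof.* We have the identities

$$(\alpha u-\beta w)^2=\sqrt\mu\,(\alpha u^2-\beta w^2)+\alpha\beta(u-w)^2=\sqrt\kappa\,(\alpha u^2+\beta w^2)-\alpha\beta(u+w)^2.$$

Summing them along the branch gives

$$\alpha\sqrt\mu\,h[k]^2+\mu\sum_{j>k}h[j]^2\le\sum_{j\ge k}(\alpha h[j]-\beta h[j+1])^2\le\alpha\sqrt\kappa\,h[k]^2+\kappa\sum_{j>k}h[j]^2. \tag{6}$$

The case $k=0$ yields the first assertion.

Let $\pi\ne\pi'$ have last common vertex $v_k$. Let $S$ and $S'$ be the sums of $h(v)^2$ over the later vertices of $\pi$ and of $\pi'$. Let $Z\ge0$ collect the terms with $j<k$ and the terms off both branches; these are common to the two forms. By (6),

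$$Q_\pi(h)\le Z+\alpha\sqrt\kappa\,h[k]^2+\kappa S+S',\qquad Q_{\pi'}(h)\ge Z+\alpha\sqrt\mu\,h[k]^2+S+\mu S'.$$

Since $\kappa\mu\ge1$, the second assertion follows term by term. ∎

Let $E$ be $\ell_2(T)$ with the norm

$$\|h\|^2=\max\Big\{\mu|h|^2,\ \kappa^{-1}\sup_\pi Q_\pi(h)\Big\}.$$

By the lemma, for every branch $\pi$,

$$\mu|h|^2\le\|h\|^2\le|h|^2,\qquad \|h\|^2\le Q_\pi(h)\le\kappa\|h\|^2. \tag{7}$$

Identify $E^*$ with $\ell_2(T)$. The dual norm satisfies $|y|^2\le\|y\|^2\le|y|^2/\mu$. Hence $A=\mu^{-1}I$ satisfies (2), and $\|A\|\le1/\mu=D$.

*Proof of Theorem 2a.* Let $F_\pi$ be the gradient of

$$f_\pi(x)=\tfrac12Q_\pi(x)-\sqrt{\kappa\mu}\;x[0].$$

By (7) it satisfies (4). Since $\alpha^2(1-q^2)=\sqrt{\kappa\mu}$, substitution shows that its zero $\xi$ is given by $\xi[j]=q^j$ on $\pi$ and $\xi=0$ elsewhere. Using $\alpha^2\ge\kappa/4$, we obtain

$$\|\xi\|^2\le Q_\pi(\xi)=\sqrt{\kappa\mu},\qquad \mu\sum_{j\ge n}\xi[j]^2=\frac{\mu\alpha^2q^{2n}}{\sqrt{\kappa\mu}}\ge\tfrac14q^{2n}\|\xi\|^2. \tag{8}$$

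If $x$ vanishes at $v_n$ and at all its descendants, then $f_\pi(x)$ and $F_\pi(x)$ depend on $\pi$ only through $v_0,\dots,v_n$. This holds for $x_0=0$.

Suppose that $v_0,\dots,v_{n-1}$ have been chosen and that the method has produced $x_n$. The support of $x_n$ is countable, while $v_{n-1}$ has uncountably many children. Choose a child $v_n$ on whose whole subtree $x_n$ vanishes. This defines a branch consistent with all the answers, and $x_n[j]=0$ for $j\ge n$. Now apply (7) and (8). ∎

**4.** In a separable space a query can be nonzero at every vertex. We therefore modify $f_\pi$ so that small coordinates reveal nothing.

*Proof of Theorem 2b.* Fix a branch $\pi$ for the moment. Let $Q^k(h)$ be the limit, as $i\to\infty$, of $Q_{\pi'}(h)$ over branches $\pi'$ passing through $v_k$ and its $i$-th child. These forms satisfy (7), they tend pointwise to $Q_\pi$, and

$$R_k(h):=Q^{k+1}(h)-Q^k(h)=-2\alpha\beta\,h[k]\,h[k+1]+(\alpha^2+\beta^2-1)\,h[k+1]^2.$$

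Let $r_k(x)$ be the $\ell_2$-norm of $x$ on the subtree with root $v_k$; it is nonincreasing in $k$. In this section $C$ denotes constants depending only on $\kappa$. Every form $S=\sum_{k\ge i}c_kR_k$ with constants $|c_k|\le1$ satisfies

$$|S(x)|\le Cr_i(x)^2,\qquad|\nabla S(x)|\le Cr_i(x). \tag{9}$$

Put $\delta_k=q^k/(k+2)$, and take positive numbers $\sigma_k$ with small sum. A cutoff varying slowly in $\log r_k$ gives a smooth function $g_k(x)\in[0,1]$ and a number $\delta_k'\in(0,\delta_k)$, independent of $\pi$, such that

$$g_k=0\ \text{ if }r_k\le\delta_k',\qquad g_k=1\ \text{ if }r_k\ge\delta_k,\qquad|\nabla g_k|\le\frac{\sigma_k}{r_k},\qquad|\nabla^2g_k|\le\frac{\sigma_k}{r_k^2}.$$

Define

$$f_n(x)=\tfrac12\Big(Q^0(x)+\sum_{k<n}g_0(x)\cdots g_k(x)R_k(x)\Big)-\sqrt{\kappa\mu}\;x[0],\qquad f=\lim_{n\to\infty}f_n.$$

*Condition (4).* The products $g_0\cdots g_k$ are nonincreasing in $k$. So the terms of $\nabla^2f_n$ in which no $g_i$ is differentiated form a convex combination of $Q^0,\dots,Q^n$.

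Group the other terms according to the cutoffs that are differentiated. By (9), the terms involving derivatives of $g_i$ alone have total norm at most $C\sigma_i$. Those involving derivatives of both $g_i$ and $g_l$, $i<l$, have total norm at most $C\sigma_i\sigma_l$. If $\sum\sigma_k$ is small enough, all these terms together have norm at most $\sigma\mu$. By (7), every $f_n$ then satisfies (4) with $m=1-\sigma$ and $M=\kappa+\sigma$.

The derivatives of $g_i$ vanish unless $r_i\ge\delta_i'$. Hence the same grouping gives, for $n'>n$,

$$|(\nabla^2f_{n'}(x)-\nabla^2f_n(x))h|\le Cr_n(h)+C|h|\sum_i\sigma_i\min\{1,\,r_n(x)/\delta_i'\}.$$

The right side tends to zero uniformly for $x$ in compact sets. Also $f_n(0)$ and $\nabla f_n(0)$ do not depend on $n$. Therefore $F=\nabla f=\lim\nabla f_n$ exists, is Gateaux differentiable, and satisfies (4).

*Behaviour at the solution.* If $r_k(x)\ge\delta_k$ for all $k$, then $F(x)=F_\pi(x)$. In particular $F(\xi)=0$, so $x_*=\xi$.

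Otherwise let $k$ be the first index with $r_k(x)<\delta_k$. The earlier cutoffs equal 1 and have zero gradient at $x$, so (9) gives $|F(x)-F_\pi(x)|\le C\delta_k$. On the other hand,

$$|x-\xi|\ge q^k-\delta_k=(k+1)\delta_k.$$

Thus $k\to\infty$ as $x\to\xi$, and $F(x)-F_\pi(x)=o(|x-\xi|)$. So $F$ is Fréchet differentiable at $\xi$.

*Choice of the branch.* The function $f_n$ depends only on $v_0,\dots,v_n$, and $f=f_n$ near every point with $r_n<\delta_n'$. Consider the auxiliary run $y_0=0,y_1,\dots$ in which the query $y_n$ is answered using $f_n$. The random vector $y_n$ depends only on the seed and on $v_0,\dots,v_{n-1}$.

For every seed, the norm of $y_n$ on the subtree of the $i$-th child of $v_{n-1}$ tends to zero as $i\to\infty$. We can therefore choose $v_1,v_2,\dots$ successively so that

$$\mathbf P\{r_n(y_n)\ge\delta_n'\}\le2^{-n-1}.$$

With probability at least $\frac12$, none of these events occurs. In that case the true run coincides with the auxiliary one, by induction, and

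$$|x_n-\xi|\ge r_n(\xi)-\delta_n'\ge\tfrac12r_n(\xi).$$

Together with (7) and (8), this proves the assertion. ∎

**5.** The spaces above are infinite-dimensional. At the cost of a constant factor in the number of steps, polynomial dimension is enough.

**Theorem 3.** *There are absolute constants $c,C,\eta_0>0$ with the following property. Let $\kappa\ge96$, $1\le D\le\kappa$ and $0<\eta\le\eta_0$. Then there is a normed space of dimension at most $(\kappa/\eta)^C$, admitting a symmetric $A$ with (2) and $\|A\|\le D$, in which for every randomized method there is an $f\in C^\infty$, satisfying (4) with $M/m=\kappa$, such that with probability at least $\frac12$*

$$\tfrac m2\|x_n-x_*\|^2>\eta\,\big(f(x_0)-f(x_*)\big)\qquad\text{for all }n\le c\sqrt{\kappa D}\,\log(1/\eta). \tag{10}$$

By strong convexity, (10) implies that neither $f-f(x_*)$ nor $\|x-x_*\|^2$ has been reduced by the factor $\eta$. The device of making the terms of a chain flat near zero, used below, is familiar from Woodworth and Srebro $^{(18)}$.

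*Proof.* Here $c$ and $C$ denote absolute constants. Put $\lambda=\kappa/96$ and $\mu=1/\min\{D,\lambda\}$, so that $1/\lambda\le\mu\le1$. Define $\vartheta>0$ by $\cosh\vartheta=1+\mu/\lambda$. Then $\sqrt{\mu/\lambda}\le\vartheta\le\sqrt{2\mu/\lambda}$, and hence $c\sqrt{\kappa D}\le1/\vartheta\le\lambda$. With a small absolute constant $c_0$, set

$$N=\Big\lceil\frac{\frac14\log(1/\eta)+2}{\vartheta}\Big\rceil,\qquad\delta=\frac{c_0\eta}{N^2\lambda^{3/2}},\qquad b=\Big\lceil\frac{128\lambda N^2}{\delta^2}\Big\rceil.$$

*The space.* Take a tree of depth $N$ in which every inner vertex has $b$ children. To its levels assign mutually orthogonal copies of $\mathbb R^d$, where $d=\lceil4Nb^2\log b\rceil$. Represent the vertices of each level by unit vectors of the corresponding copy, with pairwise inner products at most $1/b$ in absolute value. Such vectors exist: for normalized random sign vectors a given pair fails with probability at most $2e^{-d/(2b^2)}$, and a level has fewer than $b^{2N}/2$ pairs. The total dimension is $(N+1)d\le(\kappa/\eta)^C$.

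Each branch $\pi=(v_0,\dots,v_N)$ is an orthonormal system. Write $h[j]=\langle h,v_j\rangle$, $h[N+1]=0$ and $h_\perp=h-\sum_jh[j]v_j$. Define

$$\|h\|^2=\max\Big\{\mu|h|^2,\ \tfrac14\max_\pi\sum_{j=0}^N(h[j]-h[j+1])^2\Big\}.$$

Again $\mu|h|^2\le\|h\|^2\le|h|^2$, so $A=\mu^{-1}I$ has the required properties.

Put

$$P(u,w)=\lambda(u-w)^2+\mu(u^2+w^2),\qquad e(u,w)=\min\{P(u,w),\,u^2+w^2\}.$$

We claim that for every branch

$$\|h\|^2\le3W(h),\qquad W(h):=|h_\perp|^2+\sum_{j=0}^Ne(h[j],h[j+1]). \tag{11}$$

Since $1/\lambda\le\mu\le1$, each of $\mu(u^2+w^2)$, $\frac12(u-w)^2$ and $|u^2-w^2|$ is at most $e(u,w)$. Hence $\mu|h|^2\le W$ and $\sum_j(h[j]-h[j+1])^2\le2W$. By telescoping, also $h[k]^2\le W$ for every $k$.

Let another branch $(v_j')$ leave $\pi$ after $v_k$. For $j>k$ we have $\langle h,v_j'\rangle=\langle h_\perp,v_j'\rangle+\langle v_j,v_j'\rangle h[j]$. As $b^{-2}\le\mu$, it follows that $\sum_{j>k}\langle h,v_j'\rangle^2\le2W$. The sum of squared differences along this branch is therefore at most $2W+2h[k]^2+8W\le12W$. This proves (11).

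*The functional.* Fix a smooth $\psi$ on $[0,\infty)$ with $\psi=0$ on $[0,1]$, $0\le\psi''\le1$, and $\psi''=1$ on $[2,\infty)$. For a Euclidean vector or scalar $y$ and $s>0$, let $\Psi(y,s)=s^2\psi(|y|/s)$. Then $0\le\nabla_y^2\Psi\le I$, and $\nabla_y^2\Psi\ge\frac12I$ when $|y|\ge4s$. For $|y|\ge2s$ we have $\Psi=\frac12|y|^2+c_1s|y|+c_2s^2$ with fixed $c_1,c_2$. By this formula and homogeneity,

$$|\nabla_y\Psi-y|\le2s,\qquad|\Psi_s|\le C(s+|y|),\qquad|\nabla_y\Psi_s|+|\Psi_{ss}|\le C. \tag{12}$$

Choose linear maps $\ell_j$ into $\mathbb R^2$ with $|\ell_jx|^2=P(x[j],x[j+1])$; their norms are at most $2\sqrt\lambda$. Put

$$s=\delta\sqrt{1+|x|^2},\qquad s'=4s/\sqrt\mu,\qquad\gamma=\lambda\sinh\vartheta\,\coth((N+1)\vartheta)\le2\sqrt{\lambda\mu},$$

$$f(x)=\tfrac12|x|^2-\gamma\,x[0]+\sum_{j=0}^N\big(\Psi(\ell_jx,s)-\Psi(x[j],s')\big). \tag{13}$$

First hold $s$ and $s'$ fixed. The Hessian form is then

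$$|h_\perp|^2+\sum_j\theta_jh[j]^2+\sum_jP_j(h),\qquad 0\le\theta_j\le1,\quad0\le P_j(h)\le P(h[j],h[j+1]).$$

If $|\ell_jx|\ge4s$, then $P_j(h)\ge\frac12P(h[j],h[j+1])$. Otherwise $|x[j]|$ and $|x[j+1]|$ are less than $s'$, so $\theta_j=\theta_{j+1}=1$ (we set $\theta_{N+1}=1$). The form is thus at least $\frac12W(h)\ge\frac16\|h\|^2$. It is at most

$$3|h|^2+\lambda\sum_j(h[j]-h[j+1])^2\le7\lambda\|h\|^2.$$

Next, $|\nabla s|\le\delta$ and $|\nabla^2s|\le\delta/\sqrt{1+|x|^2}$. By (12), the dependence of $s,s'$ on $x$ adds to the Hessian an operator of Euclidean norm at most $CN\sqrt\lambda\,\delta\le\mu/12$. So (4) holds with $m=1/12$ and $M=8\lambda$, and $M/m=\kappa$.

*The solution.* Replacing $\Psi(y,\cdot)$ by $\frac12|y|^2$ in (13) gives the quadratic

$$\tfrac12|x_\perp|^2+\tfrac12\sum_jP(x[j],x[j+1])-\gamma\,x[0].$$

Its minimizer $\xi$ has $\xi_\perp=0$ and

$$\xi[j]=\frac{\sinh((N+1-j)\vartheta)}{\sinh((N+1)\vartheta)}\in[0,1].$$

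By (12), $|\nabla f(\xi)|\le CN^{3/2}\sqrt\lambda\,\delta$. Since $f$ is $\mu/12$-strongly convex in the Euclidean norm,

$$|x_*-\xi|\le Cc_0\eta. \tag{14}$$

As $\nabla f(0)=-\gamma v_0$, convexity gives

$$f(0)-f(x_*)\le\gamma\,x_*[0]\le4\sqrt{\lambda\mu}. \tag{15}$$

*Choice of the branch.* Let $f_k$ be (13) with the sum restricted to $j<k$. It depends only on $v_0,\dots,v_k$. Moreover, $f=f_k$ near every point $x$ such that

$$x[j]^2\le\frac{\delta^2(1+|x|^2)}{16\lambda}\qquad(k\le j\le N). \tag{16}$$

As in item 4, let $y_0=0,y_1,\dots$ be the run in which $y_k$ is answered using $f_k$. The Gram matrix of the children of a vertex has norm at most 2. Averaging over these children, we can choose $v_1,\dots,v_N$ successively so that

$$\mathbf E\sum_{i\le k}\frac{\langle y_i,v_k\rangle^2}{1+|y_i|^2}\le\frac{2(k+1)}b.$$

By Markov's inequality, the probability that some $y_k$ violates (16) is at most $64\lambda N^2/(\delta^2b)\le\frac12$. Outside this event $x_k=y_k$ for $k\le N$.

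*The error.* Let $n\le\log(1/\eta)/(4\vartheta)$, and put $\tau^2=\sum_{j\ge n}\xi[j]^2$. For $n\le j\le n+1/\vartheta$ we have $j\le N$ and $\xi[j]\ge0.3\,e^{-n\vartheta}$. Hence

$$\tau^2\ge0.09\sqrt\eta\,\max\{1,1/\vartheta\}.$$

By (16),

$$|x_n-\xi|\ge\tau-\sqrt{N+1}\,\delta\,(1+|\xi|+|x_n-\xi|),$$

so $|x_n-\xi|\ge\tau/2-(N+1)\delta$. For small $c_0$, (14) now gives $|x_n-x_*|\ge\tau/4$. Thus

$$\tfrac m2\|x_n-x_*\|^2\ge c\mu\tau^2\ge c\sqrt\eta\,\sqrt{\lambda\mu}.$$

Comparison with (15) proves (10) when $\eta_0$ is small enough. ∎

**6.** We end with some consequences and limitations.

1) Let $1\le D\le\kappa$. Consider all Banach spaces, or all separable ones, that admit a symmetric $A$ with (2) and $\|A\|\le D$. Consider in them all potential operators that satisfy (4) and are Fréchet differentiable at the solution. The smallest bound on $\limsup\|x_n-x_*\|^{1/n}$ that can be guaranteed throughout this class is **exactly** $q(\kappa,D)$, and process (1) attains it. With no restriction on the space it is $(\kappa-1)/(\kappa+1)$. For the separable case and for randomized methods, apply Theorem 2b with $\kappa'<\kappa$, $D'=\min\{D,\kappa'\}$ and small $\sigma$, and let $\kappa'\to\kappa$.

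2) Classical steepest descent takes $x_{n+1}=x_n-M^{-1}\|F(x_n)\|u_n$, where $\|u_n\|=1$ and $(F(x_n),u_n)=\|F(x_n)\|$. Each step decreases $f$ by at least $\|F(x_n)\|^2/(2M)$, and so multiplies $f-f(x_*)$ by at most $1-1/\kappa$. No Fréchet differentiability is needed for this. By Theorem 3 with $D=\kappa$, its number of steps, $O(\kappa\log(1/\eta))$, is optimal up to an absolute constant in the worst case over norms, for $\kappa\ge96$ and $\eta\le\eta_0$. Since the dimension $d$ in Theorem 3 is polynomial, no bound $O(\kappa^{1-c}(\log d)^C)$ with $c>0$ holds for all norms, even at the fixed accuracy $\eta_0$.

3) Without Fréchet differentiability I have not determined the exact ratio. For an $l$-strongly convex function with $L$-Lipschitz gradient, the triple momentum method $^{(5)}$ has Euclidean error at most $C(L/l)(1-\sqrt{l/L})^n$ times the initial error, independently of the dimension. In the Hilbert norm of item 2 this gives the ratio $1-(\kappa D)^{-1/2}$. The best ratio lies between this number and $q(\kappa,D)$. For large $\kappa$ the remaining uncertainty is a factor of about 2 in the number of steps.

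4) The hard spaces are specially constructed and depend on $\kappa$ and $D$, and in Theorem 3 also on $\eta$. No lower bound is asserted for a prescribed space such as $\ell_p^d$.

## CITED LITERATURE

1. L. V. Kantorovich, Uspekhi Mat. Nauk, **3**, No. 6, 89 (1948).
2. M. M. Vainberg, *On the convergence of the method of steepest descent for nonlinear equations*, Dokl. Akad. Nauk SSSR (1960).
3. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, 1983.
4. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, 2004.
5. B. Van Scoy, R. A. Freeman, K. M. Lynch, IEEE Control Syst. Lett., **2**, 49 (2018).
6. Y. Drori, A. Taylor, J. Complexity, **68**, 101590 (2022).
7. J. M. Altschuler, P. A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM, **72** (2025).
8. Y. Jeong, Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100 (2026).
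9. L. Balles, F. Pedregosa, N. Le Roux, *The geometry of sign gradient descent*, arXiv:2002.08056 (2020).
10. Yu. Nesterov, Math. Program., **103**, 127 (2005).
11. A. d'Aspremont, C. Guzmán, M. Jaggi, SIAM J. Optim., **28**, 2384 (2018).
12. C. Guzmán, A. Nemirovski, J. Complexity, **31**, 1 (2015).
13. J. Diakonikolas, C. Guzmán, *Complementary composite minimization, small gradients in general norms, and applications*, Math. Program. (2024).
14. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, Math. Program., **194**, 41 (2022).
15. D. Young, J. Math. and Phys., **32**, 243 (1953).
16. B. T. Polyak, USSR Comput. Math. and Math. Phys., **4**, No. 5, 1 (1964).
17. R. C. James, Bull. Amer. Math. Soc., **80**, 738 (1974).
18. B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).
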